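\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{mathtools}
\usepackage[square,numbers]{natbib}
\usepackage{enumitem}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\KL}[2]{D_{\textnormal{KL}}\big(#1\,\big\|\,#2\big)}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Gap Between Individual and Random Subset Generalization Error Bounds: A Sharp Birthday Threshold}
\author{Claude}
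\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, we determine how much of the advantage of the individual conditional mutual information bound of \citet{rodriguez2020random} survives when the full-sample and random subset bounds may use another algorithm and more samples. We consider bounded losses and ask for a constant excess risk over a prescribed family of distributions.
First, we construct a problem that is learned from $N$ samples with bounded total individual information under every distribution, although every accurate algorithm with at most $(\frac12-\varepsilon)N^2/\log N$ samples has conditional mutual information $\Omega(N)$ under some distribution of the family.
Then, we show that the constant $\frac12$ is optimal, by a general conversion between algorithms that slightly increases the risk.
Finally, we obtain the trade-off beyond this threshold: with $N^2/(2\theta\log N)$ samples and $0<\theta\le 1$, the conditional mutual information needed in the worst case is $N^{\theta+o(1)}$.
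\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $S=(Z_1,\ldots,Z_N)$ be a \emph{dataset} of independent samples from a distribution $P$ on $\cZ$. A learning algorithm $\bA$ turns $S$ into a possibly random \emph{hypothesis} $W\in\cW$. Given a loss $\ell:\cW\times\cZ\to[0,1]$, the \emph{population risk} of $W$ is $L_P(W)\triangleq\bE_{Z\sim P}[\ell(W,Z)]$, its \emph{empirical risk} is $L_S(W)\triangleq\frac1N\sum_i\ell(W,Z_i)$, and its \emph{generalization error} is
\[
\textnormal{gen}(W,S)\triangleq L_P(W)-L_S(W).
\]

\citet{xu2017information} controlled the mean of this error with $I(W;S)$. Versions for individual samples and for random subsets of the dataset followed in \citep{bu2020tightening} and \citep{negrea2019information}.
In the \emph{randomized subsample setting} of \citet{steinke2020reasoning}, one draws a super-sample $\tilde S=(\tilde Z_1,\ldots,\tilde Z_{2N})$ from $P$ and independent fair bits $U=(U_1,\ldots,U_N)$, and sets $Z_i=\tilde Z_{i+U_iN}$. Four measures of information arise in this setting:
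\begin{align*}
\sI_1&\triangleq\sum\nolimits_i I(W;U_i|\tilde Z_i,\tilde Z_{i+N}),\\
\sI_2&\triangleq\sum\nolimits_i I(W;U_i|\tilde S),\\
\sI_3&\triangleq I(W;U|\tilde S),\\
\sI_4&\triangleq\sum\nolimits_i I(W;U_i|\tilde S,U^{-i}),
\end{align*}
where $U^{-i}$ omits $U_i$. The third is the conditional mutual information of \citep{steinke2020reasoning}. The second and the fourth come from the single-index and random subset bounds of \citet{haghifam2020sharpened}. The first, which we call the \emph{total individual information}, is due to \citet{rodriguez2020random} and to \citet{zhou2022individually}. By \citep[Proposition~3 and Appendix]{rodriguez2020random} and Jensen's inequality,
\begin{gather}
\big|\bE[\textnormal{gen}(W,S)]\big|\le\sqrt{2\sI_1/N},\label{eq:individual}\\
\sI_1\le\sI_2\le\sI_3\le\sI_4.\label{eq:chain}
\end{gather}
See \citep{lu2026unified} for recent refinements of \eqref{eq:individual}.

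The chain \eqref{eq:chain} cannot be reversed for a fixed algorithm. \citet{harutyunyan2022formal} hide the dataset as one block of a random partition, which gives $\sI_1=0$ under the uniform distribution although $W$ and $\tilde S$ reveal $U$ with high probability. That gap disappears if the algorithm may be changed, since a partition drawn without the data has the same expected population risk. In stochastic convex optimization, where information is unavoidable, \citet{attias2024information} found that the individual measures obey the same lower bounds as $\sI_3$.

These results leave open whether \eqref{eq:chain} can be improved to an equivalence between learning \emph{problems}. Suppose that a problem is learned from $N$ samples by an algorithm with small $\sI_1$ under every distribution. How many samples $m$ are needed to learn it with small $\sI_3$ or $\sI_4$? When accuracy is required over a prescribed family of distributions, we show that the worst case is governed by the birthday probability $e^{-N^2/(2m)}$. In particular:
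\begin{enumerate}[label=(\roman*)]
\item We construct a problem with 0--1 loss that is learned from $N$ samples with $\sI_1\le34$ under every distribution. Every algorithm with excess risk at most $\frac12$ and $m\le N^2/(20\log N)$ samples has $\sI_2=\Omega(N)$ under some distribution of the family. Under that distribution, the random subset bounds \citep[Propositions~4 and~5]{rodriguez2020random} are $\Omega(N/m)$, however they are tuned. See Propositions~\ref{prop:algorithm} and~\ref{prop:lower} and Corollary~\ref{cor:separation}.
\item We convert any algorithm with $\sI_1\le\kappa$ under every distribution into one with more samples, almost the same risk, and a controlled $\sI_4$. See Proposition~\ref{prop:conversion}.
\item We show that the construction and the conversion match in the exponent. For a constant $\kappa\ge34$ and constant excess risk, the worst-case $\sI_3$ and $\sI_4$ stay linear in $N$ until $m=(\frac12+o(1))N^2/\log N$. See Corollary~\ref{cor:sharp}.
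\end{enumerate}

To our knowledge, (i) is the first separation between $\sI_1$ and the other three measures that holds against all algorithms while $\sI_1$ is bounded under all distributions. A quadratic gap in sample size is also known between differential privacy and replicability \citep{bun2023stability}, but those notions and the proofs are different.

\section{Preliminaries}
\label{sec:preliminaries}

\subsubsection{Notation}
Logarithms are natural, $[m]=\{1,\ldots,m\}$, and all spaces are standard Borel. A \emph{problem} consists of $\cZ$, $\cW$, a loss $\ell$ with values in $[0,1]$, and a family $\cP$ of distributions on $\cZ$. We write $\risk(\bA,P)\triangleq\bE[L_P(W)]$ and $\sI_j(\bA,P)$, always computed at the sample size of $\bA$. An algorithm is \emph{$\alpha$-accurate} if $\risk(\bA,P)\le\inf_wL_P(w)+\alpha$ for all $P\in\cP$.

For an algorithm with $m$ samples, the random subset bounds \citep[Propositions~4 and~5]{rodriguez2020random} on the expected generalization error are
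\begin{gather}
\bE\sqrt{\tfrac2M\KL{P_{W,U_J|U_{J^c},\tilde S,R}}{Q\times P_{U_J}}},\label{eq:subset1}\\
\bE\sqrt{2\KL{P_{W|U,\tilde S,R}}{Q}}.\label{eq:subset2}
\end{gather}
Here $R$ is any random variable independent of $(\tilde S,U)$, the set $J\subseteq[m]$ is uniform of size $M$ and independent of $(W,\tilde S,U,R)$, and the distribution $Q$ on $\cW$ may depend on $(J,U_{J^c},\tilde S,R)$.

For two distributions $\mu$ and $\nu$, let $\beta=d(\mu-\nu)/d(\mu+\nu)$. With expectations under $(\mu+\nu)/2$, their total variation, triangular discrimination, squared Hellinger distance, and Jensen--Shannon divergence are
\begin{align*}
\TV&=\bE|\beta|, & h^2&=\bE\big[1-\sqrt{1-\beta^2}\big],\\
\Delta&=\bE[\beta^2], & \JS&=\sum\nolimits_{j\ge1}\frac{\bE[\beta^{2j}]}{2j(2j-1)}.
\end{align*}
These formulas give
\begin{equation}
\Delta/2\le h^2\le\Delta,\qquad \Delta/2\le\JS\le\Delta\le\TV.
\label{eq:compare}
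\end{equation}
All four are jointly convex and satisfy data processing. Moreover, $h$ is a metric and $h^2(\mu^{\otimes k},\nu^{\otimes k})\le kh^2(\mu,\nu)$. If a fair sign selects whether an observation is drawn from $\mu$ or $\nu$, then $\beta$ is its posterior mean and $\JS$ is its mutual information with the observation. Hence,
\begin{align}
\sI_1&=\sum\nolimits_i\bE\,\JS(P_{W|Z_i=Z},P_{W|Z_i=Z'}),\label{eq:I1}\\
\sI_4&=\sum\nolimits_i\bE\,\JS(P_{W|S},P_{W|S^{(i)}}),\label{eq:I4}
\end{align}
where $Z,Z'$ are independent draws from $P$, and $P_{W|S^{(i)}}$ is the output law after the $i$th sample of $S$ is redrawn.

\vspace{1mm}
\subsubsection{A lemma on one additional bit}
One bit has bounded total information about independent samples. We need this fact in the presence of side information that leaves the samples only approximately pairwise independent.

\begin{lemma}
\label{lem:bit}
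Let $n\ge2$, and let $Z_1,\ldots,Z_n\sim P$, $C$, and $B\in\{0,1\}$ be finitely valued random variables. If $\TV(P_{C,Z_i,Z_j},P_C\times P\times P)\le\delta$ for all $i\ne j$, then
\[
\sum_{i=1}^n\Delta(P_{C,B,Z_i},P_{C,B}\times P)\le1+2n\sqrt\delta.
\]
\end{lemma}

Complete proofs of this lemma and of all the results below are in the Appendix.

\section{A Problem That Separates the Bounds}
\label{sec:example}

In our problem, the learner picks one of many secret polynomials and must predict its values. It can find a polynomial by interpolation, which takes many samples, or by adding up secret shares, which takes few. The second method requires it to pick a polynomial whose shares it happens to hold. That choice is almost invisible from one sample, but it is exposed by the super-sample.

\subsection{The problem}

Fix integers $N$, $n$, and $D$ with $6\le n\le N/2$ and $D\ge N^{7/4}$, and let $q\triangleq n!/D^n$. Let $\bF$ be a finite field whose size $F$ is large in terms of these parameters. Let $\cV$ be the space of polynomials over $\bF$ of degree at most $D$.

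A \emph{codebook} is a family $c$ of $n$-element subsets of $\bF$. It is \emph{spread} if, for each $j\in[n]$, every $(n-j)$-element subset of $\bF$ lies in at most $2qF^j/j!$ members of $c$. This is a variant of the spread condition in \citep{alweiss2021sunflower}.

A sample $z$ consists of
\begin{itemize}
\item a \emph{name} $x(z)\in\bF$,
\item a \emph{label} $y_c(z)\in\bF$ for each codebook $c$, and
\item a \emph{share} $a_{c,T}(z)\in\cV$ for each codebook $c$ and $T\in c$.
\end{itemize}
The space $\cZ$ contains all such tuples. A hypothesis is either the symbol $\bot$ or a pair $(c,g)$ of a codebook and an arbitrary function $g:\bF\to\bF$. The loss is $\ell((c,g),z)=0$ if $c$ is spread and $g(x(z))=y_c(z)$. It is $1$ in all other cases.

A member of $\cP$ is specified by a polynomial $f_c\in\cV$ for each codebook and a sample $z_x$ with name $x$ for each $x\in\bF$. These must satisfy
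\begin{equation}
y_c(z_x)=f_c(x),\qquad\sum_{x\in T}a_{c,T}(z_x)=f_c\quad(T\in c),
\label{eq:family}
\end{equation}
and $a_{c,T}(z_x)=0$ for $x\notin T$. The distribution is uniform on $\{z_x:x\in\bF\}$. The hypothesis $(\emptyset,f_\emptyset)$ has zero risk, so excess risk and risk coincide on $\cP$. The two conditions in \eqref{eq:family} are the polynomial and additive secret sharing schemes of \citep{shamir1979share} and \citep{benaloh1988generalized}.

\subsection{An algorithm with small individual information}

Write $X_i=x(Z_i)$. The algorithm $\bA$ uses $N$ samples and has three steps.
\begin{enumerate}
\item It draws a codebook $C_0$ that contains each $n$-element subset of $\bF$ independently with probability $q$.
\item If $X_1,\ldots,X_n$ are distinct, it sets $T=\{X_1,\ldots,X_n\}$, $C=C_0\cup\{T\}$, and $G=\sum_{i\le n}a_{C,T}(Z_i)$. Otherwise, it sets $C=C_0$ and $G=0$.
\item It sets $B=1$ if all $N$ names are distinct and $G(X_i)=y_C(Z_i)$ for all $i>n$, and $B=0$ otherwise. It outputs $(C,G)$ if $B=1$, and $\bot$ if $B=0$.
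\end{enumerate}
The idea of hiding the dataset among random decoys, with a separate treatment of repeated samples, comes from \citep{harutyunyan2022formal}. Here the density of the decoys is tuned to $D$, and the third step protects the algorithm under distributions that violate \eqref{eq:family}.

\begin{proposition}
\label{prop:algorithm}
Let $\varepsilon\in(0,\frac12)$. If $N$ is large enough in terms of $\varepsilon$, and $F$ is large enough in terms of $N$, $n$, and $D$, then:
\begin{enumerate}[label=(\roman*)]
\item every $P\in\cP$ has $\risk(\bA,P)\le1/N$ and $\sI_1(\bA,P)\le34$;
\item if $n\ge(12/\varepsilon)\log D$, every distribution $P$ on $\cZ$ has
\[
\sI_1(\bA,P)\le\max\Big\{34,\;1+4ne^{-(1-2\varepsilon)N^2/(2D)}\Big\}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}[Sketch of the proof]
We compare the R\'enyi entropy of order $3/2$ of a name with $\log D$. If it is smaller, or only slightly larger, the $N$ names are distinct with probability at most about $e^{-N^2/(2D)}$, and the output is otherwise $\bot$. If it is larger, a soft covering argument in the style of \citep{wyner1975common} shows that $C$ is almost independent of any two samples. In addition, at most one polynomial per codebook is likely to pass the label test, by the distance of the Reed--Solomon code (cf.~\citep{mceliece1981sharing}). Thus $W$ is almost a function of $(C,B)$, and Lemma~\ref{lem:bit} applies.
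\end{proof}

\subsection{Lower bounds for every algorithm}

\begin{proposition}
\label{prop:lower}
Let $F\ge6(D+1)$, and let $\bA'$ be a $\frac12$-accurate algorithm for this problem with $m\le D$ samples. Then, for some $P\in\cP$:
\begin{enumerate}[label=(\roman*)]
\item $\sI_3(\bA',P)\ge\frac n3\log\min\{2,D/m\}-2$;
\item if $m\le D/4$, then $\sI_2(\bA',P)\ge n/32$, and both \eqref{eq:subset1} and \eqref{eq:subset2} are at least $n/(4m)$ for all $M$, $R$, and $Q$.
\end{enumerate}
\end{proposition}
\begin{proof}[Sketch of the proof]
Interpolation is impossible with $m\le D$ samples. Hence, an accurate algorithm must often output a spread codebook with a member among its training names. By the spread condition, the expected number of ways to form a member from the super-sample, using at least one sample outside the dataset, is at most $2(2m/D)^n$. The members that appear in the super-sample therefore carry information about $U$.
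\end{proof}

\begin{corollary}
\label{cor:separation}
For all large $N$, there is a finite problem with 0--1 loss that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Some $\frac1N$-accurate algorithm with $N$ samples has $\sI_1\le34$ under every distribution. Its bound \eqref{eq:individual} is thus always at most $\sqrt{68/N}$.
\item For every $\frac12$-accurate algorithm with $m\le N^2/(20\log N)$ samples, there is $P\in\cP$ under which $\sI_2$, $\sI_3$, and $\sI_4$ are at least $N/72$, and \eqref{eq:subset1} and \eqref{eq:subset2} are at least $N/(9m)$ for all $M$, $R$, and $Q$.
\end{enumerate}
\end{corollary}

In particular, with $O(N)$ samples, no choice of accurate algorithm, subset size, auxiliary variable, and prior makes these random subset bounds vanish.

\begin{remark}
\label{rem:unbounded}
Proposition~\ref{prop:algorithm}(i) places no upper limit on $D$. If $\sI_1\le34$ is required only on $\cP$, then for every $m$, however large, the choice $D\ge4m$ and $n=\lfloor N/2\rfloor$ gives a problem that needs $\sI_2\ge N/72$ with $m$ samples. A general converse must therefore assume something about distributions outside $\cP$.
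\end{remark}

\section{Optimality of the Separation}
\label{sec:optimal}

In this section, we show that a bound on $\sI_1$ under every distribution does yield a converse. We then compare it with the example.

\subsection{From individual to random subset bounds}

Let $\bA$ be any algorithm with $N$ samples. We define an algorithm $\bA'$ that splits $r+v$ samples into a pool of size $r$ and a validation set $S'$ of size $v$. Independently for each $t\in[k]$, it draws $N$ samples from the pool with replacement and runs $\bA$ on them to get $W_t$. It then outputs $W_t$ with probability proportional to $\exp(-\sqrt v\,L_{S'}(W_t))$.

Resampling to obtain stability appears in \citep{shalev2010learnability}. The last step is the exponential mechanism \citep{mcsherry2007mechanism}, and selection among repeated runs is a familiar device in differential privacy \citep{liu2019private}.

\begin{proposition}
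\label{prop:conversion}
Assume that $\sI_1(\bA,P)\le\kappa$ for every finitely supported $P$. Let $r\ge2N$ and $\alpha=e^{-N^2/(2(r-N))}$. Then, for every distribution $P$,
\begin{align*}
\sI_4(\bA',P)&\le1+96k\big(4\kappa+N^2/r\big),\\
\risk(\bA',P)&\le\risk(\bA,P)+e^{-k\alpha}+\frac{1+\log k}{\sqrt v}.
\end{align*}
\end{proposition}
\begin{proof}[Sketch of the proof]
The assumption, applied to an empirical distribution, shows that one run is stable in Hellinger distance. The squared distances add up over the $k$ runs. A run that draws no index twice receives an i.i.d. dataset from $P$, which happens with probability at least $\alpha$. Validation then finds a hypothesis that is almost as good.
\end{proof}

\subsection{The worst-case trade-off}

Call a problem \emph{$(N,\kappa)$-learnable} if it has a $\frac14$-accurate algorithm with $N$ samples and $\sI_1\le\kappa$ under every distribution on $\cZ$. Define
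\[
\Gamma(N,m,\kappa)\triangleq\sup\ \inf_{\bA'}\ \sup_{P\in\cP}\ \sI_3(\bA',P),
\]
where the first supremum is over $(N,\kappa)$-learnable problems, and the infimum is over $\frac12$-accurate algorithms with $m$ samples.

\begin{corollary}
\label{cor:sharp}
Let $\varepsilon\in(0,1)$, and let $N$ be large enough in terms of $\varepsilon$. For all $\kappa\ge34$ and $N\le m\le N^2$, with $\lambda=N^2/(2m)$,
\begin{align}
\Gamma(N,m,\kappa)&\ge\frac{\varepsilon}{2400}\min\big\{N,\kappa e^{(1-\varepsilon)\lambda}\big\}-\log N,\label{eq:gamma-lower}\\
\Gamma(N,m,\kappa)&\le\min\big\{N,\,4000(\kappa+\lambda)e^{\lambda}\big\}.\label{eq:gamma-upper}
\end{align}
Hence, for fixed $\kappa\ge34$ and $\theta>0$, and $m=\lfloor N^2/(2\theta\log N)\rfloor$,
\[
\Gamma(N,m,\kappa)=
\begin{cases}
N^{\theta+o(1)}&\text{if }\theta\le1,\\
\Theta(N)&\text{if }\theta>1.
\end{cases}
\]
The same statements hold with $\sI_4$ in place of $\sI_3$.
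\end{corollary}

\begin{remark}
For $\kappa=\sqrt N$ and $N\le m\le N^2$, the corollary shows that $\Gamma(N,m,\kappa)=O(\kappa)$ if and only if $m=\Omega(N^2)$. Thus, reversing \eqref{eq:chain} up to a constant factor takes quadratically many samples in the worst case.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We showed that the individual bound of \citep{rodriguez2020random} can certify a vanishing risk at a sample size where the random subset bounds \eqref{eq:subset1} and \eqref{eq:subset2} cannot do so for any algorithm. We also measured this advantage: in the regime of Corollary~\ref{cor:sharp}, the worst-case loss in information grows exponentially in $N^2/(2m)$ until the information becomes linear in $N$.

Our example is finite but very large, and it uses a restricted family $\cP$. We claim no separation for problems that require accuracy under all distributions, or under all realizable ones. For $\sI_2$, Corollary~\ref{cor:separation} and \eqref{eq:gamma-upper} place the threshold at the order $N^2/\log N$, but they do not determine its constant.

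\newpage
\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:bit}}

Let $\mu_i=P_{C,B,Z_i}$, $\nu=P_{C,B}\times P$, and $\Delta_i=\Delta(\mu_i,\nu)$. The function $\phi_i=(\mu_i-\nu)/(\mu_i+\nu)$, with $0/0=0$, takes values in $[-1,1]$ and satisfies
\[
\bE_{\mu_i}[\phi_i]-\bE_\nu[\phi_i]=2\Delta_i,\qquad\bE_\nu[\phi_i^2]\le2\Delta_i.
\]
Center it by setting $\psi_i(c,b,z)=\phi_i(c,b,z)-\bE_{Z\sim P}[\phi_i(c,b,Z)]$. Then $|\psi_i|\le2$, $\bE_{\mu_i}[\psi_i]=2\Delta_i$, and $\bE_\nu[\psi_i^2]\le2\Delta_i$.

Let $\Sigma=2\sum_i\Delta_i=\bE[\sum_i\psi_i(C,B,Z_i)]$ and $\pi(b|c)=\bP(B=b|C=c)$. Since $\bE[1/\pi(B|C)]\le2$, the Cauchy--Schwarz inequality gives
\[
\Sigma^2\le2\,\bE\Big[\pi(B|C)\Big(\sum_i\psi_i(C,B,Z_i)\Big)^2\Big]
\le2\sum_{i,j}\bE\Big[\sum_{b\in\{0,1\}}\pi(b|C)\,\psi_i(C,b,Z_i)\,\psi_j(C,b,Z_j)\Big].
\]
In the second step, we added the nonnegative term with $b\ne B$ and expanded the square.

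Each integrand on the right depends only on $(C,Z_i,Z_j)$ and has absolute value at most $4$. Replacing the law of these variables by the product law thus changes each expectation by at most $8\delta$. This also holds for $i=j$, because the hypothesis implies $\TV(P_{C,Z_i},P_C\times P)\le\delta$. Under the product law, the terms with $i\ne j$ vanish and the term $(i,i)$ equals $\bE_\nu[\psi_i^2]$. Hence $\Sigma^2\le2\Sigma+16n^2\delta$, and so $\Sigma\le2+4n\sqrt\delta$.
\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:algorithm}}

\emph{Step 1: the risk on $\cP$.}
Let $P\in\cP$. The names are independent and uniform, so they are distinct except with probability at most $N^2/F$. When they are distinct, \eqref{eq:family} gives $G=f_C$ and $B=1$. The output then has zero risk if $C$ is spread.

Fix $j\in[n]$ and a set of $n-j$ names, and let $d_j=qF^j/j!$. For large $F$ we have $d_j\ge qF\ge2$. The number of members of $C_0$ that contain the set is binomial with mean at most $d_j$. By the Chernoff bound, it exceeds $3d_j/2$ with probability at most $e^{-d_j/10}$. The codebook $C$ has at most one more member, and $3d_j/2+1\le2d_j$. A union bound gives
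\[
\risk(\bA,P)\le N^2/F+nF^ne^{-qF/10},
\]
which is at most $1/N$ for large $F$.

\smallskip
From now on, $P$ is an arbitrary distribution on $\cZ$. Let $p_x$ be the probability of the name $x$, and define
\[
\gamma\triangleq\Big(\sum_xp_x^{3/2}\Big)^2,\qquad\iota_i\triangleq I(W;U_i|\tilde Z_i,\tilde Z_{i+N}).
\]
We call $P$ \emph{diffuse} if $\gamma\le(1-\varepsilon)/D$.

\smallskip
\emph{Step 2: the last $N-n$ samples.}
By the chain rule, $\iota_i\le I(W;\tilde Z_i,\tilde Z_{i+N},U_i)=I(W;Z_i)$. The samples $Z_{n+1},\ldots,Z_N$ are independent of each other and of $(C,G)$, and $W$ is a function of $(C,G,B)$. Therefore,
\begin{equation}
\sum_{i>n}\iota_i\le I(W;Z_{n+1},\ldots,Z_N)\le I(B;Z_{n+1},\ldots,Z_N|C,G)\le\log2.
\label{eq:tail}
\end{equation}

\smallskip
\emph{Step 3: distributions that are not diffuse.}
Let $s=\sum_xp_x^2/(1+Np_x)$. We claim that $s\le(1-2\varepsilon)/D$ implies that $P$ is diffuse. Since $u-1\le u^2/(1+u)$, every name satisfies $1+Np_x\le2+sN^2$. Hence, if $s\le1/D$,
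\[
N\sum_xp_x^2\le Ns(2+sN^2)\le\frac{2N}{D}+\frac{N^3}{D^2}\le\frac3{\sqrt N}\le\varepsilon
\]
for large $N$, where we used $D\ge N^{7/4}$. By the Cauchy--Schwarz inequality, $\gamma\le s\sum_xp_x(1+Np_x)\le(1+\varepsilon)s$. The claim follows from $(1+\varepsilon)(1-2\varepsilon)\le1-\varepsilon$.

Suppose now that $P$ is not diffuse, so that $s>(1-2\varepsilon)/D$. Let $\zeta$ be the probability that $N$ names are distinct. This probability does not increase with the number of names, and a Poisson variable with integer mean $N$ is at most $N$ with probability at least $\frac12$. With such a Poisson number of draws, the counts of the names are independent Poisson variables. Thus,
\[
\zeta\le2\prod_x(1+Np_x)e^{-Np_x}\le2e^{-N^2s/2}\le2e^{-(1-2\varepsilon)N^2/(2D)},
\]
where we used $u-\log(1+u)=\int_0^u\frac{y}{1+y}\,dy\ge\frac{u^2}{2(1+u)}$.

The output differs from $\bot$ with probability at most $\zeta$. Compare both laws in \eqref{eq:I1} with the point mass at $\bot$. Since $\JS\le\TV$, we get $\iota_i\le2\zeta$. Together with \eqref{eq:tail}, this gives
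\begin{equation}
\sI_1(\bA,P)\le1+4ne^{-(1-2\varepsilon)N^2/(2D)}.
\label{eq:concentrated}
\end{equation}

\smallskip
\emph{Step 4: the codebook is almost independent of two samples.}
Fix distinct $i,j\le n$ and condition on $Z_i$ and $Z_j$. Let $\omega_T$ be the conditional probability that the algorithm inserts the set $T$. It is zero unless $X_i\ne X_j$ and both names lie in $T$, in which case
\[
\omega_T=(n-2)!\prod_{x\in T\setminus\{X_i,X_j\}}p_x.
\]
Recalling that $q=n!/D^n$, we obtain
\begin{equation}
\sum_T\omega_T\sqrt{\omega_T/q}\le\sqrt{\frac{(n-2)!}{q}}\,\Big(\sum_xp_x^{3/2}\Big)^{n-2}\le D(D\gamma)^{(n-2)/2}\triangleq\xi.
\label{eq:xi}
\end{equation}
The law of $C_0\cup\{T\}$ has density $\mathbf 1\{T\in c\}/q$ with respect to $P_{C_0}$. Hence the conditional law of $C$ has density
\[
1+\sum_T\omega_T\Big(\frac{\mathbf 1\{T\in c\}}q-1\Big).
\]
Under $P_{C_0}$, the summands are independent and centered. Those with $\omega_T\le q$ have total variance at most $\sum_{\omega_T\le q}\omega_T^2/q\le\xi$. Those with $\omega_T>q$ have total expected absolute value at most $2\sum_{\omega_T>q}\omega_T\le2\xi$. So the conditional law of $C$ is within total variation $\min\{1,\frac12\sqrt\xi+\xi\}\le\frac32\sqrt\xi$ of $P_{C_0}$. By convexity, so is $P_C$. Therefore,
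\begin{equation}
\TV(P_{C,Z_i,Z_j},P_C\times P\times P)\le3\sqrt\xi.
\label{eq:pairs}
\end{equation}

\smallskip
\emph{Step 5: for diffuse $P$, the output is almost a function of $(C,B)$.}
By H\"older's inequality, any $D$ names have total probability at most $(D\gamma)^{1/3}\le1-\varepsilon/3$. Two distinct polynomials in $\cV$ agree on at most $D$ names. Hence, for each codebook $c$, at most one $g\in\cV$ satisfies
\[
\bP_{Z\sim P}\big(g(x(Z))\ne y_c(Z)\big)<\varepsilon/6.
\]
Call it $g_c$, and let $g_c=0$ if there is none. The polynomial $G$ always belongs to $\cV$, and it is tested on $N-n\ge N/2$ samples that are independent of $(C,G)$. Thus,
\[
\bP(B=1,\ G\ne g_C)\le(1-\varepsilon/6)^{N/2}\le e^{-\varepsilon N/12}\triangleq\eta.
\]
Let $W^*=(C,g_C)$ if $B=1$, and $W^*=\bot$ otherwise. Then $W^*$ is a function of $(C,B)$, and $\bP(W\ne W^*)\le\eta$.

\smallskip
\emph{Step 6: conclusion.}
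Let $P$ be diffuse, and write $\Delta_i=\Delta(P_{C,B,Z_i},P_{C,B}\times P)=\bE\,\Delta(P_{C,B|Z_i},P_{C,B})$ for $i\le n$. We use \eqref{eq:I1}, the inequality $\JS\le2h^2$, and the triangle inequality for $h$ twice. This gives
\[
\iota_i\le8\,\bE\,h^2(P_{W|Z_i},P_{W^*})
\le16\,\bE\,h^2(P_{W|Z_i},P_{W^*|Z_i})+16\,\bE\,h^2(P_{W^*|Z_i},P_{W^*})
\le16\eta+16\Delta_i,
\]
where the last step follows from \eqref{eq:compare} and data processing. Suppose that
\begin{equation}
12n^2\sqrt\xi\le1.
\label{eq:small}
\end{equation}
Then \eqref{eq:pairs} and Lemma~\ref{lem:bit} give $\sum_{i\le n}\Delta_i\le2$. With \eqref{eq:tail}, we obtain, for large $N$,
\[
\sI_1(\bA,P)\le32+\log2+8Ne^{-\varepsilon N/12}\le34.
\]

If $P\in\cP$, then $\gamma=1/F$. For large $F$, such a $P$ is diffuse and satisfies \eqref{eq:small} by \eqref{eq:xi}. This proves (i).

If $n\ge(12/\varepsilon)\log D$, then, since $n\le D$, every diffuse $P$ satisfies
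\[
12n^2\sqrt\xi\le12D^{5/2}e^{-\varepsilon(n-2)/4}\le12e^{1/4}D^{-1/2}\le1
\]
for large $N$. All other distributions are covered by \eqref{eq:concentrated}. This proves (ii).
\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $W$ be the output of $\bA'$. Let $\hat C$ be its codebook if it has one and this codebook is spread, and let $\hat C=\emptyset$ otherwise. Thus $\hat C$ is always spread. Let $\mathcal E$ be the event that some member of $\hat C$ is contained in the set of training names.

\smallskip
\emph{Step 1: accuracy forces $\mathcal E$.}
Draw $P\in\cP$ at random as follows. The polynomials $f_c$ are independent and uniform in $\cV$. Given them, the shares for each pair $(c,T)$ are uniform subject to \eqref{eq:family}, independently across pairs. Let $Z$ be a test sample with name $X$. The training names and $X$ are i.i.d. uniform and independent of $P$.

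Condition on all these names, and assume that $X$ is not a training name. Fix a codebook $c$ with no member contained in the training names. For each $T\in c$, the dataset holds at most $n-1$ of the $n$ shares that add up to $f_c$. These observed shares are jointly uniform and independent of $f_c$. The labels and shares of the other codebooks are independent of $f_c$ and its shares. Hence the dataset depends on $f_c$ only through its values at no more than $m\le D$ points.

A uniform element of $\cV$ has independent uniform values at any $D+1$ points. So $f_c(X)$ is uniform and independent of $(S,W)$. Given that $W$ has the codebook $c$, its loss on $Z$ is therefore zero with probability at most $1/F$. Outputs without a spread codebook always have loss one, and $X$ is a training name with probability at most $m/F$. Consequently,
\[
\tfrac12\le\bP(\ell(W,Z)=0)\le\bP(\mathcal E)+\frac{m+1}F\le\bP(\mathcal E)+\tfrac16.
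\]
Thus some $P\in\cP$ has $\bP(\mathcal E)\ge\frac13$. We fix this $P$ for the rest of the proof.

\smallskip
\emph{Step 2: counting members in the super-sample.}
A \emph{match} is a pair $(\cI,u_\cI)$, with $\cI\subseteq[m]$, $|\cI|=n$, and $u_\cI\in\{0,1\}^\cI$, such that the names of the samples $\tilde Z_{i+u_im}$, $i\in\cI$, form a member of $\hat C$. The set of matches is a function of $(W,\tilde S)$. A match is \emph{true} if $u_\cI=U_\cI$, and \emph{false} otherwise. Let $K$ and $K'$ count the true and false matches. Then $K$ is a function of $(S,W)$, and $\mathcal E=\{K\ge1\}$.

Given $(S,U,W)$, the unselected samples have independent uniform names. Consider a pair $(\cI,u_\cI)$ that differs from $U_\cI$ in $j\ge1$ places. It can be a match only if its $n-j$ training names are distinct. In that case, these names lie in at most $2qF^j/j!$ members of $\hat C$, and the other $j$ names complete each such member with probability $j!/F^j$. So the pair is a match with probability at most $2q$, and
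\begin{equation}
\bE[K'\,|\,S,U,W]\le2^n\binom mn\,2q\le2(2m/D)^n.
\label{eq:false}
\end{equation}

\smallskip
\emph{Step 3: proof of (i).}
For $u\in\{0,1\}^m$, let $K(u)$ count the matches that agree with $u$ on their index set, so that $K(U)=K$. Each match agrees with a fraction $2^{-n}$ of all $u$. Hence, with $0/0=0$, the function
\[
\varphi(W,\tilde S,u)=\frac12\Big(1+\frac{2^nK(u)}{K+K'}\Big)
\]
has average at most one over $u$. The Donsker--Varadhan inequality, applied to the posterior of $U$ and its uniform prior, gives
\[
\sI_3=I(W,\tilde S;U)\ge\bE[\log\varphi(W,\tilde S,U)]=\bE\Big[\log\Big(1+\frac{2^nK}{K+K'}\Big)\Big]-\log2.
\]
Let $\rho=\min\{2,D/m\}$. On $\mathcal E$, inequality \eqref{eq:false} implies $\bE[K+K'\,|\,S,U,W]\le3K(2/\rho)^n$. The map $y\mapsto\log(1+2^nK/y)$ is convex and decreasing. By Jensen's inequality given $(S,U,W)$,
\[
\sI_3\ge\bP(\mathcal E)\log\Big(1+\frac{\rho^n}3\Big)-\log2\ge\frac n3\log\rho-2.
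\]

\smallskip
\emph{Step 4: proof of (ii).}
If there is a match, take the first one, $(\cI,u_\cI)$, in a fixed order, and set $V_i=2u_i-1$ for $i\in\cI$. Set $V_i=0$ in all other cases. The $V_i$ are functions of $(W,\tilde S)$, and $\sum_iV_i^2\le n$.

The sum $\sum_iV_i(2U_i-1)$ equals $n\mathbf 1_{\mathcal E}$ when $K'=0$, and it is never below $-n$. For $m\le D/4$, \eqref{eq:false} gives $\bP(K'\ge1)\le2^{1-n}$. Since $n\ge6$,
\begin{equation}
\sum_{i=1}^m\bE[V_i(2U_i-1)]\ge n\big(\tfrac13-2^{2-n}\big)\ge\frac n4.
\label{eq:score}
\end{equation}
Let $\beta_i=\bE[2U_i-1\,|\,W,\tilde S]$. The left side of \eqref{eq:score} equals $\sum_i\bE[V_i\beta_i]$, so the Cauchy--Schwarz inequality gives $\sum_i\bE[\beta_i^2]\ge n/16$. By \eqref{eq:compare}, $\sI_2\ge n/32$.

For the random subset bounds, let $H=\frac1M\sum_{i\in J}V_i(2U_i-1)$. Since $J$ is uniform and independent of $(W,\tilde S,U)$, \eqref{eq:score} gives $\bE[H]\ge n/(4m)$. It remains to show that both bounds are at least $\bE[H]$.

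First, fix $(J,U_{J^c},\tilde S,R)$. Under $Q\times P_{U_J}$, the variable $H$ is centered and $1/\sqrt M$-subgaussian by Hoeffding's lemma. By the Donsker--Varadhan inequality, its true conditional mean is at most the square root in \eqref{eq:subset1}. Taking expectations proves the claim for \eqref{eq:subset1}.

Second, fix $(J,U,\tilde S,R)$. Since $|H|\le1$, Pinsker's inequality gives
\[
\bE_{W\sim P_{W|U,\tilde S,R}}[H]-\bE_{W\sim Q}[H]\le\sqrt{2\KL{P_{W|U,\tilde S,R}}{Q}}.
\]
The second term on the left averages to zero over $U_J$, because $Q$ does not depend on $U_J$. Taking expectations proves the claim for \eqref{eq:subset2}.
\hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:separation}}

Take $\varepsilon=\frac14$, $n=\lfloor N/2\rfloor$, and $D=\lfloor N^2/(4\log N)\rfloor$. For large $N$, we have $D\ge N^{7/4}$ and $n\ge48\log D$. Also, $(1-2\varepsilon)N^2/(2D)\ge\log N$, so the second term in Proposition~\ref{prop:algorithm}(ii) is at most $3$. This gives (i). For large $N$, we further have $N^2/(20\log N)\le D/4$ and $n\ge4N/9$. Thus (ii) follows from Proposition~\ref{prop:lower}(ii) and \eqref{eq:chain}.
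\hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:conversion}}

\emph{Step 1: removing one point from the pool.}
Fix points $z_0,\ldots,z_r$ and let $\tau=N/(r+1)\le\frac12$. Draw $N$ indices uniformly with replacement from $\{0,\ldots,r\}$, and run $\bA$ on the corresponding points. Let $\mu$ be the law of the output. Let $\mu_{i,j}$, $\mu_j^+$, and $\mu_j^-$ be its laws given, respectively, that the $i$th index is $j$, that $j$ is drawn at least once, and that $j$ is never drawn. Note that $\mu_j^-$ is the law of one run on the pool of size $r$ that omits $z_j$.

Put $\nu_j=\frac1N\sum_i\mu_{i,j}$. For each $i$, the law $\mu$ is the average of $\mu_{i,j'}$ over $j'$. Joint convexity, $h^2\le2\JS$, and \eqref{eq:I1} for the empirical distribution of $z_0,\ldots,z_r$ give
\begin{equation}
\frac1{r+1}\sum_jh^2(\nu_j,\mu)\le\frac1N\sum_i\frac1{(r+1)^2}\sum_{j,j'}h^2(\mu_{i,j},\mu_{i,j'})\le\frac{2\kappa}N.
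\label{eq:empirical}
\end{equation}

Let $N_j$ count the draws of $j$, and let $\pi=\bP(N_j\ge1)$. By the Bonferroni inequalities, $\tau-\tau^2/2\le\pi\le\tau$. As measures,
\[
\nu_j(\cdot)=\tau^{-1}\,\bE[N_j\mathbf 1\{W\in\cdot\}]\ge(\pi/\tau)\,\mu_j^+(\cdot).
\]
Hence $h^2(\nu_j,\mu_j^+)\le\TV(\nu_j,\mu_j^+)\le1-\pi/\tau\le\tau/2$.

Next, $\mu=(1-\pi)\mu_j^-+\pi\mu_j^+$. This implies
\[
\mu-\mu_j^-=\frac\pi{1-\pi}(\mu_j^+-\mu),\qquad\mu+\mu_j^-\ge\mu\ge\frac\pi{1+\pi}(\mu+\mu_j^+).
\]
Inserting both relations in $\Delta(\mu,\nu)=\frac12\int(d\mu-d\nu)^2/(d\mu+d\nu)$ gives
\[
\Delta(\mu,\mu_j^-)\le\frac{\pi(1+\pi)}{(1-\pi)^2}\,\Delta(\mu,\mu_j^+)\le6\tau\,\Delta(\mu,\mu_j^+).
\]
By \eqref{eq:compare} and the triangle inequality, $h^2(\mu,\mu_j^-)\le12\tau h^2(\mu,\mu_j^+)\le24\tau\big(h^2(\mu,\nu_j)+\tau/2\big)$. With \eqref{eq:empirical}, we conclude that
\begin{equation}
\frac1{r+1}\sum_jh^2(\mu,\mu_j^-)\le\frac{48\kappa}{r+1}+12\tau^2\le\frac{12}r\Big(4\kappa+\frac{N^2}r\Big).
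\label{eq:removal}
\end{equation}

\smallskip
\emph{Step 2: information about the pool.}
Now let $z_0,\ldots,z_r$ be i.i.d. from $P$. The points $z_1,\ldots,z_r$ form the pool, and $z_0$ serves as the replacement in \eqref{eq:I4}. Replacing $z_j$ changes the law of one run from $\mu_0^-$ to $\mu_j^-$. By the triangle inequality and exchangeability, $\bE\,h^2(\mu_0^-,\mu_j^-)$ is at most four times the right side of \eqref{eq:removal}.

The $k$ runs are independent given the pool, and the final output depends on the pool only through $W_1,\ldots,W_k$. By data processing and $\JS\le2h^2$, the pool contributes to \eqref{eq:I4} at most
\[
2k\sum_{j=1}^r\bE\,h^2(\mu_0^-,\mu_j^-)\le96k\Big(4\kappa+\frac{N^2}r\Big).
\]

\smallskip
\emph{Step 3: information about the validation set.}
Fix $W_1,\ldots,W_k$. Replacing a validation sample changes each exponent $\sqrt v\,L_{S'}(W_t)$ by at most $1/\sqrt v$. It thus changes each selection probability by a factor between $e^{-2/\sqrt v}$ and $e^{2/\sqrt v}$. For the two laws of the selected index, $|\beta|\le\tanh(1/\sqrt v)\le1/\sqrt v$. Hence $\JS\le1/v$ and $\TV\le1/\sqrt v$. By data processing and convexity, the validation samples contribute at most $1$ to \eqref{eq:I4}. This proves the bound on $\sI_4$.

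\smallskip
\emph{Step 4: the risk.}
Condition on $W_1,\ldots,W_k$, which are independent of $S'$. Exchange each validation sample in turn with an independent test sample. The total variation bound of Step~3 then gives $\bE[L_P(W)-L_{S'}(W)]\le1/\sqrt v$.

Among all laws on $[k]$, the selection law minimizes the mean validation risk minus $1/\sqrt v$ times the entropy. Its mean validation risk is therefore at most $\min_tL_{S'}(W_t)+(\log k)/\sqrt v$. The expectation of this minimum over $S'$ is at most $\min_tL_P(W_t)$. Removing the conditioning, we get
\[
\risk(\bA',P)\le\bE\big[\min_tL_P(W_t)\big]+\frac{1+\log k}{\sqrt v}.
\]

A run draws $N$ distinct indices with probability
\[
\prod_{j<N}\Big(1-\frac jr\Big)\ge\exp\Big(-\sum_{j<N}\frac j{r-j}\Big)\ge\alpha.
\]
So some run does, except with probability at most $e^{-k\alpha}$. The indices are independent of the data. Given the indices, the first such run receives $N$ i.i.d. samples from $P$, and its expected population risk is $\risk(\bA,P)$. Since the loss lies in $[0,1]$, we obtain $\bE[\min_tL_P(W_t)]\le\risk(\bA,P)+e^{-k\alpha}$.
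\hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:sharp}}

By \eqref{eq:chain}, it is enough to prove the upper bound for $\sI_4$ and the lower bound for $\sI_3$.

\smallskip
\emph{Upper bound.}
Let $\bA$ witness that a problem is $(N,\kappa)$-learnable. Running $\bA$ on the first $N$ of the $m$ samples gives $\sI_4\le N\log2$. This proves \eqref{eq:gamma-upper} when $\lambda\ge\log N$.

If $\lambda<\log N$, we also apply Proposition~\ref{prop:conversion} with $v=N$, $r=m-N$, and $k=\lceil3e^{\lambda+1}\rceil\le10e^\lambda$. For large $N$, we have $r\ge2N$, $N^2/r\le4\lambda$, and
\[
\frac{N^2}{2(r-N)}=\frac\lambda{1-4\lambda/N}\le\lambda+1.
\]
Hence $k\alpha\ge3$, and the risk increases by at most $e^{-3}+(1+\log(10N))/\sqrt N\le\frac14$. The new algorithm is thus $\frac12$-accurate, and it satisfies
\[
\sI_4\le1+3840(\kappa+\lambda)e^\lambda\le4000(\kappa+\lambda)e^\lambda.
\]

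\smallskip
\emph{Lower bound.}
Let
\[
\varepsilon_0=\frac\varepsilon4,\qquad Y=\min\big\{N,\kappa e^{(1-\varepsilon)\lambda}\big\},\qquad n=\Big\lfloor\frac Y8\Big\rfloor,\qquad D=\Big\lceil\max\Big\{\frac m{1-\varepsilon_0},\,N^{7/4}\Big\}\Big\rceil.
\]
For large $N$, we have $D\le N^3$ and $Y\ge34$, so $Y\le16n$. The right side of \eqref{eq:gamma-lower} is then at most $\varepsilon_0n/36-\log N$. If $n<(12/\varepsilon_0)\log D$, this is negative and there is nothing to prove.

Otherwise, consider the problem of Section~\ref{sec:example} with these $n$ and $D$ and a large field. For large $N$, the rounding in $D$ costs at most a factor $1/(1-\varepsilon_0)$. Hence
\[
\frac{(1-2\varepsilon_0)N^2}{2D}\ge(1-2\varepsilon_0)(1-\varepsilon_0)\min\Big\{(1-\varepsilon_0)\lambda,\frac{N^{1/4}}2\Big\}\ge\min\{(1-\varepsilon)\lambda,\log N\}.
\]
It follows that $1+4ne^{-(1-2\varepsilon_0)N^2/(2D)}\le1+\kappa/2\le\kappa$. By Proposition~\ref{prop:algorithm} with $\varepsilon_0$, the problem is $(N,\kappa)$-learnable. Since $\log\min\{2,D/m\}\ge\varepsilon_0$, Proposition~\ref{prop:lower}(i) gives
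\[
\Gamma(N,m,\kappa)\ge\frac{\varepsilon_0n}3-2\ge\frac{\varepsilon_0n}{36}-\log N,
\]
which proves \eqref{eq:gamma-lower}.

\smallskip
Finally, $m=\lfloor N^2/(2\theta\log N)\rfloor$ gives $\lambda=\theta\log N+o(1)$. For $\theta\le1$, the asymptotic formula follows because $\varepsilon$ can be arbitrarily small. For $\theta>1$, it follows by fixing $\varepsilon$ with $(1-\varepsilon)\theta>1$.
\hfill\qedsymbol

\end{document}
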